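# The bisection method in higher dimensions: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

How much geometry is needed to see that multidimensional bisection converges? Wood proved that the brackets of his algorithm intersect in exactly the global minima over a standard domain, provided that all minima over the projection of the initial simplex lie over that domain. We give a short, self-contained proof of this theorem and of its linear rate, for the same algorithm and under the same hypothesis. The initial step, the iterative step and the passage to the limit all rest on one elementary inequality. Without the hypothesis, the argument identifies the intersection as the set of lowest admissible points of the initial simplex.

*Key words:* Bisection, simplex, global optimisation, linear convergence, ordering cone.

## Introduction

Wood [11] extended bisection to the problem of finding the lowest points of a closed set in $\mathbb R^{n+1}$ which is stable under addition of a simplicial cone. The epigraph of a Lipschitz function is the leading example. His main result [11, Theorem 5.1] says that, under an assumption on the location of the minima, the points surviving every iteration are exactly those sought.

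Our purpose is to prove this result with as little machinery as possible, including everything on which it depends. We measure the vertical distance from a point to the set, and bound the change in this distance between two points. That bound, inequality (2.2), replaces the polyhedral geometry of the original. The largest saving is in the initial step, where a four-case argument reduces to the fact that $1+s\ge s'$ for $s,s'\in[0,1]$. Table 1 compares the two proofs. The coordinates and the inequality are known tools, and their sources are given in Section 7.

**Table 1.** The original proof and the present proof

| Stage | In [11] | Here |
|---|---|---|
| Initial simplex | Four cases: facets are intersected, the resulting $n$-cubes projected, and the facets displaced | One use of (2.2) |
| Reduction | Upper and lower cases; supporting half-spaces | One coordinate of the apex is increased |
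| Rate | Estimate for a single simplex left to the reader | A minimum is at most a weighted mean |
| Inadmissible points | Compactness and removal of small simplexes | An explicit bound on the distance |
| Assumption on the minima | Used at every reduction and elimination | Used once, at the end |

Section 1 recalls the algorithm and the theorem, and Section 2 establishes the inequality. The iterative step, convergence and the initial system are treated in Sections 3, 4 and 5. Two examples follow in Section 6, and earlier work is discussed in Section 7.

## 1. Multidimensional bisection reviewed: The problem and the method

The definitions in this section are those of [11]. Fix $n\ge1$ and $M>0$. A point $x=(y,t)\in\mathbb R^n\times\mathbb R$ lies *over* $y$ and has *level* $\bar x=t$. Let $u_1,\dots,u_{n+1}$ be unit vectors in $\mathbb R^n$ with $\sum_k u_k=0$ and $u_j\cdot u_k=-1/n$ for $j\ne k$. Put

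$$g_k=\frac{(u_k,M)}{M(n+1)},\qquad e=\sum_k g_k=(0,1).$$

Let $\nabla$ be the cone of non-negative combinations of the $g_k$, and write $z\ge x$ when $z-x\in\nabla$.

An *admissible region* is a non-empty, closed, proper subset $\mathcal A$ of $\mathbb R^{n+1}$ with $\mathcal A+\nabla\subseteq\mathcal A$. We fix one and call its points *admissible*. The *minimal admissible points over* $K\subseteq\mathbb R^n$ are the lowest of the admissible points over $K$. Define

$$\delta(x)=\min\{s\in\mathbb R: x+se\in\mathcal A\},\qquad x'=x+\delta(x)e.$$

The minimum exists (Lemma 2.1), and $x'$ is called the *evaluation* at $x$. The *standard simplex* with apex $x$ and height $h\ge0$ is

$$T(x,h)=\operatorname{co}\{x,\ x+(n+1)hg_1,\ \dots,\ x+(n+1)hg_{n+1}\}.$$

Its *top* is the face at level $\bar x+h$. Finally, fix $c\in\mathbb R^n$, $r\ge0$ and the *standard domain*

$$H=\Big\{c+r\sum_j s_ju_j: 0\le s_j\le 1\text{ for all }j\Big\}.$$

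At stage $i$ the algorithm holds a *system*. This consists of an admissible point $a_i$, of level $b_i$, and a finite set of standard simplexes whose tops are at level $b_i$. The union of the simplexes is the *bracket* $I_i$, and their greatest height is the *variation* $V_i$.

**Algorithm 1.1** (Wood).

*Initial step.* Let $w_k=(c-ru_k,f_k)$ be the evaluation over $c-ru_k$, and let $a_0$ be a lowest of the $w_k$. The only simplex is $T_0=T(x_0,b_0-\bar x_0)$, where

$$x_0=\Big(c+\frac1{M(n+1)}\sum_k(f_k-b_0)u_k,\ \ \frac1{n+1}\sum_k f_k-Mnr\Big).$$

*Reduction.* For each simplex $T(p,h)$ of the system, put $d=\delta(p)$. Discard the simplex if $d<0$ or $d>(n+1)h$. Otherwise replace it by

$$T\Big(p+dg_k,\ \min\{h,d\}-\frac d{n+1}\Big),\qquad k=1,\dots,n+1.\tag{1.1}$$

Let $a_{i+1}$ be a lowest of the evaluations $p'$ if one of them is lower than $a_i$, and let $a_{i+1}=a_i$ otherwise.

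*Elimination.* Delete every simplex properly contained in another. Cut off the others above level $b_{i+1}$, dropping any which become empty. This gives the system at stage $i+1$.

Formula (1.1) combines the upper reduction ($d\ge h$) and the lower reduction ($d<h$) of [11, Definition 4.2]. The apex given there for the latter, $p'+d(u_k,-Mn)/(M(n+1))$, is again $p+dg_k$.

Let $D$ be the projection of the top of $T_0$ onto $\mathbb R^n$. The following is Assumption 4.1 of [11].

**Assumption 1.1.** Every minimal admissible point over $D$ lies over $H$.

**Theorem 1.1** (Wood). *Under Assumption 1.1, $\bigcap_{i\ge0}I_i$ is the set of minimal admissible points over $H$. Moreover $V_{i+1}\le\frac n{n+1}V_i$, and the level of the admissible point $a_i$ is within $V_i$ of the minimal admissible level over $H$.*

## 2. The ordering cone: Coordinates and an inequality

Define linear functionals

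$$\lambda_k(y,t)=t+Mn\,u_k\cdot y,\qquad k=1,\dots,n+1.$$

Then $\lambda_k(g_k)=1$ and $\lambda_j(g_k)=0$ for $j\ne k$. Thus the $g_k$ form a basis with coordinates $\lambda_k$, and $\ge$ is the coordinatewise order. Every coordinate of $e$ is $1$, and the level of a point is the mean of its coordinates. Consequently

$$T(p,h)=\Delta(p,\bar p+h),\qquad\text{where }\ \Delta(p,b)=\{z: z\ge p,\ \bar z\le b\}.\tag{2.1}$$

Note that $\Delta(p,b)$ is empty when $\bar p>b$.

**Lemma 2.1.** *The function $\delta$ is well defined, and $x\in\mathcal A$ if and only if $\delta(x)\le0$. For all $x$ and $z$,*

$$\delta(x)-\delta(z)\le\max_k\lambda_k(z-x).\tag{2.2}$$

**Proof.** For large $s$, the point $x+se$ dominates a given point of $\mathcal A$, while $x-se$ is dominated by a given point outside $\mathcal A$. Since $\mathcal A$ is closed and $\mathcal A+\nabla\subseteq\mathcal A$, the set $\{s:x+se\in\mathcal A\}$ is therefore a half-line $[\delta(x),\infty)$. This proves the first sentence. If $\mu$ denotes the right side of (2.2), then $x+(\mu+\delta(z))e\ge z'\in\mathcal A$, so $\delta(x)\le\mu+\delta(z)$. □

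In particular $\delta$ is continuous, and it is *decreasing*: $z\ge x$ implies $\delta(z)\le\delta(x)$. By definition it vanishes at every evaluation.

## 3. The iterative step

All we need to know about the initial system at present is that $a_0\ge x_0$, so that $T_0=\Delta(x_0,b_0)$ contains $a_0$. This is part of Proposition 5.1, whose proof uses only Section 2.

Let $P_i$ be the set of apexes at stage $i$, and suppose that $\delta\ge0$ on $P_i$. Each apex in $P_{i+1}$ has the form $p+\delta(p)g_k$ with $p\in P_i$, and

$$b_{i+1}=\min\Big\{b_i,\ \min_{p\in P_i}\big(\bar p+\delta(p)\big)\Big\},\qquad I_{i+1}=\bigcup_{p\in P_i}\bigcup_k\Delta\big(p+\delta(p)g_k,\ b_{i+1}\big).\tag{3.1}$$

Indeed, the simplexes (1.1) have their tops at level $\min\{b_i,\bar p+\delta(p)\}$, which elimination lowers to $b_{i+1}$. A simplex discarded because $d>(n+1)h$ contributes only empty sets to (3.1). Deleting simplexes properly contained in others does not alter a finite union.

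**Proposition 3.1.** *For every $i\ge0$:*

(1) *each $p\in P_i$ satisfies $p\ge x_0$ and $\delta(p)\ge0$;*

(2) *$a_i\in\mathcal A\cap T_0$;*

(3) *$I_i$ contains every point of $\mathcal A\cap T_0$ of level at most $b_i$. In particular $a_i\in I_i$, so $P_i$ is not empty.*

**Proof.** For $i=0$ we have $\delta(x_0)\ge\delta(a_0)=0$, and the rest is immediate. Assume the statements for $i$, so that (3.1) applies.

(1) Let $q=p+\delta(p)g_k$ with $p\in P_i$. Then $q\ge p\ge x_0$. By (2.2), $\delta(p)-\delta(q)\le\delta(p)$, so $\delta(q)\ge0$.

(2) The point $a_{i+1}$ is either $a_i$ or an evaluation $p'\ge p\ge x_0$, and its level is at most $b_0$.

(3) Let $z\in\mathcal A\cap T_0$ with $\bar z\le b_{i+1}$. Then $z\in I_i$, so $z\ge p$ for some $p\in P_i$. Since $\delta(z)\le0$, (2.2) gives a $k$ with $\lambda_k(z-p)\ge\delta(p)$. Hence $z\ge p+\delta(p)g_k$, and $z\in I_{i+1}$. □

## 4. Convergence results

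**Lemma 4.1.** *For every $i\ge0$ we have $V_{i+1}\le\frac n{n+1}V_i$, and $\delta(z)\le(n+1)V_i$ for all $z\in I_{i+1}$.*

**Proof.** Let $q=p+\delta(p)g_k\in P_{i+1}$, with $p\in P_i$. Since $b_{i+1}$ is at most both $b_i$ and $\bar p+\delta(p)$,

$$(n+1)b_{i+1}\le nb_i+\bar p+\delta(p),\qquad\text{while}\qquad(n+1)\bar q=(n+1)\bar p+\delta(p).$$

Subtraction gives $(n+1)(b_{i+1}-\bar q)\le n(b_i-\bar p)\le nV_i$, which is the first claim. If $z\in\Delta(q,b_{i+1})$, then $z\ge p$ and $\bar q\le b_i$, so

$$\delta(z)\le\delta(p)=(n+1)(\bar q-\bar p)\le(n+1)V_i.\qquad\square$$

The set $\mathcal A\cap T_0$ is compact and contains $a_0$. Let $L$ be the set of its lowest points, and $\ell$ their level.

**Theorem 4.1.** *Whether or not Assumption 1.1 holds, $\bigcap_{i\ge0}I_i=L$, and $\ell\le b_i\le\ell+V_i$ for every $i$.*

**Proof.** Proposition 3.1(2) gives $\ell\le b_i$, and then Proposition 3.1(3) gives $L\subseteq I_i$. No point of $I_i$ is below level $b_i-V_i$, so $b_i\le\ell+V_i$.

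Conversely, let $z$ lie in every bracket. Then $z\in T_0$, and for every $i$,

$$\bar z\le\ell+V_i,\qquad\delta(z)\le(n+1)V_i.$$

Since $V_i\to0$, the point $z$ is admissible and has level at most $\ell$. Thus $z\in L$. □

## 5. The initial system

It remains to relate $T_0$ to the domain $H$.

**Proposition 5.1.** *Every admissible point $z$ over $H$ satisfies $z\ge x_0$. In particular this holds for $a_0$, which lies over $H$.*

**Proof.** Fix $k$. Since $\sum_ju_j=0$, we have $x_0=(c,-Mnr)+\sum_jf_jg_j$, and so

$$\lambda_k(x_0)=f_k+Mn(u_k\cdot c-r)=\lambda_k(w_k).$$

Let $z$ lie over $c+r\sum_js_ju_j$, with all $s_j\in[0,1]$. Because $(u_j,0)=M(n+1)g_j-Me$, there is a real $\tau$ such that

$$z-w_k=Mr(n+1)\Big(g_k+\sum_js_jg_j\Big)+\tau e.$$

As $1+s_k\ge s_j$ for every $j$, the $k$th coordinate of $z-w_k$ is a largest one. Hence (2.2) gives

$$0\le\delta(w_k)-\delta(z)\le\lambda_k(z-w_k)=\lambda_k(z-x_0).$$

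This holds for each $k$, so $z\ge x_0$. Finally $-u_k=\sum_{j\ne k}u_j$, so every $w_k$, and in particular $a_0$, lies over $H$. □

**Proof of Theorem 1.1.** For $K\subseteq\mathbb R^n$, let $B_K$ be the set of admissible points over $K$ of level at most $b_0$. Then

$$a_0\in B_H\subseteq\mathcal A\cap T_0\subseteq B_D.$$

The first inclusion is Proposition 5.1. The second holds because $x_0$ is vertically below the centroid of the top of $T_0$, so that $T_0$ lies over $D$.

The largest of the three sets has lowest points, since the continuous function $y\mapsto\delta(y,0)$ attains its minimum on the compact set $D$. By Assumption 1.1 these points all belong to the smallest set. The three sets therefore have the same lowest points. Thus $L$ is the set of minimal admissible points over $H$, and Theorem 4.1 and Lemma 4.1 complete the proof. □

## 6. Examples

**Example 1.** We first check the coordinates against the computation in [11, Table 3]. There $n=2$, $M=2$, $c=(0,\frac12)$, $r=1$, $u_1=(0,1)$ and $u_2,u_3=(\pm\frac12\sqrt3,-\frac12)$. The region $\mathcal A$ is the epigraph of $\max\{y_2+\sqrt3y_1,\ y_2-\sqrt3y_1,\ -2y_2\}$.

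The initial values $f_k$ are $1,\frac52,\frac52$. The coordinates $\lambda_k(x_0)=\lambda_k(w_k)$ are then $-1,-\frac52,-\frac52$, which describe the Cartesian point $(0,\frac14,-2)$. Here $\delta(x_0)=\frac94$, so $b_1=\frac14$. Adding $\frac94$ to one coordinate at a time gives three apexes at level $-\frac54$, and hence three simplexes of height $\frac32$, in agreement with the table.

**Example 2.** Let $\mathcal A=\{x:\bar x\ge0\}$, $c=0$ and $r=M=1$. Then $\delta(x)=-\bar x$ and $b_i=0$ for all $i$. Every reduction has $d=h$, so $V_{i+1}=\frac n{n+1}V_i$, and the rate cannot be improved.

By Theorem 4.1 the brackets intersect in the whole top of $T_0$, which lies over $D=\operatorname{co}\{nu_1,\dots,nu_{n+1}\}$. Since $u_k\cdot y\le1$ on $H$, the vertices of $D$ are outside $H$ when $n\ge2$. Assumption 1.1 therefore cannot be omitted from Theorem 1.1. Nor is it enough to require that *some* minimal admissible point over $D$ lie over $H$.

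## 7. Discussion

The algorithm and Theorem 1.1 are Wood's [11]. So is the plan of retaining the minima, shrinking the variation and excluding all other points. His method is related to the univariate algorithms of Piyavskii [6] and Shubert [9], to Basso's modification [2], and to the multivariate algorithm of Mladineo [5]. The contribution of the present paper is the argument: the proof of Proposition 5.1, the direct estimates of Lemma 4.1, and the separation of Theorem 4.1 from Assumption 1.1.

The closest earlier work is that of Baritompa [1], who described the simplexes of multidimensional bisection by dual coordinates, so that the algorithm could be implemented without visualising their intersections. The idea behind (2.1) and the coordinate form of the reduction should be credited to him. Zhang, Wood and Baritompa [12] placed the method in the branch and bound framework of Horst and Tuy, and extended Basso's result on the convergence of localisations. No such framework is needed here. These two papers are described from memory, as their texts were not available to us, and the step-by-step comparison in Table 1 is accordingly with [11] alone.

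Inequality (2.2) is a quantitative form of Wood's observation that the open inverted cone at an evaluation misses $\mathcal A$. The function $\delta$ is the scalarising functional of Gerth and Weidner [4], and $-\delta$ is a topical function of the kind studied by Rubinov and Singer [8]. The proof of (2.2) is the familiar argument of Crandall and Tartar [3].

In the coordinates $\lambda_k$, and with the order reversed, passing from $p$ to the points $p+\delta(p)g_k$ is a cut of the type used in Tuy's polyblock algorithm [10]. Rashwan [7] has recently studied that algorithm with projections along the diagonal, which is our direction $e$. He also notes the counterpart of the invariant $\delta(p)\ge0$. His convergence theorem concerns a selected sequence of vertices and their projections, and is proved by packing disjoint boxes and taking limit points. In Wood's algorithm every simplex is reduced at every stage, and the objective is the mean of the coordinates. These two features allow the short computation in Lemma 4.1 to control the entire bracket.
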